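# Reusing Samples in Statistical Learning Control: A Dichotomy and Nearly Sharp Sample Complexity Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical learning methods guarantee the performance of a controller when the design problem is fixed before the plants are sampled. We study $T$ successive designs made from one sample, where a worst-case designer chooses each plant model after seeing the earlier controllers. For every bounded cost on countable sets of plants and controllers we prove a dichotomy. If the error tolerance is below a critical value, at least $T$ samples are needed for every $T$. If it is above that value, $O(\sqrt T\log^3T)$ samples suffice. The critical value is the limit of what can be achieved under differential privacy. Thus privacy, known to be sufficient for sublinear sample growth, is also necessary. For classes of pseudo-dimension $d$ and tolerance $\varepsilon$, we give a sequential algorithm that uses $d/\varepsilon^2+dT/\varepsilon$ samples, up to logarithmic factors. Both terms are necessary for gain-scheduled stabilization of first-order plants. Running time is not considered.

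**keywords:** Statistical Learning, Sample Complexity, Stopping Times, Adaptive Data Analysis, Differential Privacy, Robust Control.

## 1 Introduction

Randomized design replaces an uncertain plant by a finite sample and minimizes the average cost over that sample [1, 2]. Koltchinskii, Abdallah, Ariola, Dorato and Panchenko [1] showed how to choose the sample size by a stopping rule, which terminates when the class of costs has finite VC-dimension. They also pointed out that the simple Hoeffding bound is lost once blind Monte Carlo search gives way to a better method of minimization.

Their guarantee concerns a class fixed in advance. In practice, an engineer inspects the controller, changes the model or the weights, and designs again. The new problem then depends on the old sample. A fresh sample restores the guarantee, at $T$ times the cost for $T$ designs. When can this be avoided, and what does one more design cost when it cannot?

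Adaptive data analysis gives a sufficient condition. Differentially private algorithms can be run $T$ times on about $\sqrt T$ samples [3, 4], and this rate is optimal for estimating scalar means [5, 6]. However, even the choice of one real threshold cannot be made privately [7, 8]. Cummings et al. [9] showed that such problems still admit guarantees that survive adaptive composition, with sample bounds linear in $T$. This leaves open the possibility that a method unrelated to privacy achieves sublinear growth.

We rule out that possibility, for bounded costs on countable sets and worst-case designers. Suppose that, for even one value of $T$, some method solves $T$ adaptive designs with fewer than $T$ samples. Then the problem can be solved privately, with an arbitrarily small loss of accuracy and a sample size polynomial in $T$. No assumption is made on how the method works.

We then determine the worst-case cost of repeated design over classes of dimension $d$, up to logarithmic factors. The first design costs $d/\varepsilon^2$ samples. Each further design costs only $d/\varepsilon$ on average, and this cannot be improved.

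Section 2 states the dichotomy, presents the algorithm, and discusses earlier work. Section 3 treats a stabilization problem, and Section 4 concludes. The main proofs are in the Appendix.

## 2 Sequential Learning Algorithms

A *design problem* consists of countable sets $\mathcal X$ of plants and $\mathcal Y$ of controllers, a nonempty reference set $\mathcal Y_0\subseteq\mathcal Y$, and a cost $f:\mathcal X\times\mathcal Y\to[0,1]$. Usually $\mathcal Y_0=\mathcal Y$. For a distribution $Q$ on $\mathcal X$, put $R_Q(Y)=\mathbb E_Qf(X,Y)$. We call $Y$ *$\varepsilon$-optimal for $Q$* if
$$R_Q(Y)\le\inf_{Y'\in\mathcal Y_0}R_Q(Y')+\varepsilon .$$

Uncertainty is described by an unknown distribution $P$ on a standard Borel space $S$ of *scenarios*. We write $Pg=\int g\,dP$. All maps and strategies are assumed measurable, and $C$ denotes absolute constants.

**Definition 1** A *solver* receives $n$ independent scenarios from $P$. In round $t=1,\dots,T$, a *designer* presents a model $\phi_t:S\to\mathcal X$, and the solver returns $Y_t\in\mathcal Y$. Both may be randomized. The designer sees the earlier outputs and may know $P$, but does not see the sample. Let $N(T,\varepsilon,\delta)$ be the least $n$ such that, for every $S$, some solver has the following property. For every $P$ and every designer, with probability at least $1-\delta$, each $Y_t$ is $\varepsilon$-optimal for $P\circ\phi_t^{-1}$.

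Lower bounds on $N$ also apply to random sample sizes. A sequential solver with confidence $3/4$ and expected sample size at most $n$ can be cut off after $4n$ samples, which leaves confidence $1/2$.

**Definition 2** A randomized rule $A$ acting on samples is *$(\eta,\beta)$-private* [10] if
$$\mathbb P\{A(z)\in E\}\le e^\eta\,\mathbb P\{A(z')\in E\}+\beta$$
for all events $E$ and all samples $z,z'$ differing in one entry. Let $N_{\rm priv}(\varepsilon,\beta)$ be the least $n\ge1$ for which some $(1/10,\beta)$-private rule, given $n$ independent plants from any $Q$, returns an $\varepsilon$-optimal controller with probability at least $1-\beta$.

**Theorem 1** *For every design problem, all $\varepsilon,\theta\in(0,1)$ and all $\beta,\delta\in(0,1/2]$, the following hold.*

1. *If $N(T,\varepsilon,1/2)<T$ for some $T$, then*
$$N_{\rm priv}(\varepsilon+\theta,\beta)\le C\,T^9\theta^{-8}\log^2(1/\beta).$$
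2. *For every $T$, with $\beta_T=\theta\delta/(1000T^2)$,*
$$N(T,\varepsilon+\theta,\delta)\le C\theta^{-2}\sqrt T\,\log(1/\beta_T)\,N_{\rm priv}(\varepsilon,\beta_T).$$

**Proof:** See Appendix.

Part 1 is the main result. Part 2 is a standard consequence of [4]. Define
$$\varepsilon_*=\inf\{\varepsilon>0:\ N_{\rm priv}(\varepsilon,\beta)=O(\log^2(1/\beta))\text{ as }\beta\to0\}.$$
Applying the two parts with $\theta<|\varepsilon-\varepsilon_*|$ gives the dichotomy.

**Corollary 1** *If $0<\varepsilon<\varepsilon_*$, then $N(T,\varepsilon,1/2)\ge T$ for every $T$. If $\varepsilon>\varepsilon_*$, then $N(T,\varepsilon,\delta)=O(\sqrt T\log^3(T/\delta))$, with a constant depending on the problem and on $\varepsilon$.*

For classification, the dividing line is the Littlestone dimension, that is, the optimal worst-case number of mistakes in online prediction.

**Corollary 2** *Let $\mathcal Y_0$ be a countable class of binary classifiers on a countable set. Let $\mathcal X$ be the set of labelled examples and $f$ the classification error. If $\mathcal Y_0$ has infinite Littlestone dimension, then $\varepsilon_*\ge1/16$ for every countable set of classifiers $\mathcal Y\supseteq\mathcal Y_0$. Otherwise $\varepsilon_*=0$ for some such $\mathcal Y$.*

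**Proof:** By [8], there is $c>0$ such that a class of infinite Littlestone dimension has no $(1/10,c/(n^2\log n))$-private learner on $n$ examples with error and failure probability $1/16$. This gives the first claim. By [11], a class of finite dimension has, for each $\varepsilon$, a $(1/10,\beta)$-private agnostic learner with failure probability $\beta$ that uses $O(\log(1/\beta))$ examples. Its outputs are produced by Littlestone's online algorithm from finite sequences, so they range over a countable set. ∎

We next show that much can be saved even when the growth is linear. The designer may now present any enumerated countable class $\mathcal F_t$ of functions $S\to[0,1]$ in round $t$, so the cost and the controller structure may change too. Definition 1 corresponds to $\mathcal F_t=\{f(\phi_t(\cdot),Y):Y\in\mathcal Y_0\}$. The *pseudo-dimension* of a class is the VC-dimension of the sets $\{(x,r):g(x)\ge r\}$, with $g$ in the class.

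**Algorithm 1** Given $\varepsilon\in(0,1/8]$ and $\delta\in(0,1/2]$, put
$$L=\lceil\log_2(1/\varepsilon)\rceil,\qquad s=\frac{\varepsilon}{4L},\qquad M_\ell=2^{L-\ell},\qquad \delta_t=\frac{\delta}{4t^2},\qquad b_0=1.$$
The *pattern* of $g$ on a list $(x_i)$ of scenarios is $(\lfloor g(x_i)/s\rfloor)_i$. In round $t$:

1. Set $m=\lceil8s^{-1}\log(4/\delta_t)\rceil$ and draw $2m$ new scenarios. While $\mathcal F_t$ has more than $2^{sm/4}$ patterns on them, double $m$ and draw $2m$ new ones. On stopping, let $G_t$ contain the first function in $\mathcal F_t$ with each pattern on the first $m$ scenarios.

2. Let $b_t$ be the least power of two that is at least $b_{t-1}$ and at least $\log(3|G_t|/(s^2\delta_t))$. Begin a new *epoch* if $t=1$, if $b_t>b_{t-1}$, or if the current epoch has lasted $M_0$ rounds. To do so, draw $L+1$ new samples of size $\lceil200b_t/s^2\rceil$, call their empirical measures $P_0,\dots,P_L$, and set the functions $u_1,\dots,u_L$ to zero.

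3. For $\ell=1,\dots,L$ in turn, while some $g\in G_t$ and $\sigma\in\{\pm1\}$ satisfy
$$\sigma\,[P_\ell g-P_{\ell-1}g-P_0(u_\ell g)]>s,$$
take the first such pair and replace $u_\ell$ by $u_\ell+\sigma sg$. Abort if this is the $M_\ell$-th update of $u_\ell$ in the epoch.

4. Return the first minimizer $g_t\in G_t$ of
$$\hat Pg=P_0[(1+u_1+\dots+u_L)g],$$
together with a nearest point $\hat R_t$ of $s\mathbb Z\cap[0,1]$ to $\hat Pg_t$.

Each sample corrects the overfitting of the one before it. The permitted number of corrections halves at each level, so the last sample stays almost fresh. The algorithm needs to know neither the dimension nor the number of rounds.

**Theorem 2** *Suppose that every $\mathcal F_t$ has pseudo-dimension at most $d$, where $d\ge1$. With probability at least $1-\delta$, Algorithm 1 never aborts and, for all $t$,*
$$Pg_t\le\inf_{g\in\mathcal F_t}Pg+\varepsilon,\qquad\Big|\hat R_t-\inf_{g\in\mathcal F_t}Pg\Big|\le\varepsilon.$$
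*The number of scenarios drawn in the first $T$ rounds is at most*
$$C\Big(\frac1{\varepsilon^2}+\frac T\varepsilon\Big)\Big(d\log\frac1\varepsilon+\log\frac T\delta\Big)\log^3\frac1\varepsilon .$$

**Proof:** See Appendix.

### Comparison with Earlier Algorithms

Applying the stopping rule of [1] to a fresh sample in each round costs about $Td/\varepsilon^2$ scenarios in the worst case. For large $T$, Theorem 2 saves a factor $1/\varepsilon$, up to logarithms. The minimization bounds in [4] concern finite or convex problems. The dependence on $\varepsilon$ for scalar means is the subject of recent work [12]. The papers [13, 14] study the limits of particular kinds of solver, namely those with post hoc generalization and deterministic ones. Privacy is known to be equivalent to several notions of algorithmic stability [15]. Theorem 1 differs in that it assumes only accuracy.

Several ingredients of the proofs are borrowed. Masking the population, and then tracing and deleting sample points, comes from [5, 6]. We replace their fingerprinting codes by a likelihood test that applies to any problem. The conversion to privacy by correlated sampling and a histogram follows [11, 15, 16]. The use of Ramsey's theorem follows [8].

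Step 1 of Algorithm 1 is a sequential form of the covers built from public data in [17]. Step 3 combines iterative reweighting [18] with transcript counting [19]; see also [20]. The feature we rely on is the chain of samples with decreasing update budgets.

## 3 Applications To Control Design

Consider a first-order system with $d$ operating points. The plant $(j,a)$, with $1\le j\le d$ and $a\in\mathbb Q$, is $x^+=ax+u$ at operating point $j$. A controller $k\in\mathbb Q^d$ applies $u=-k_jx$. The cost is the indicator of instability,
$$f((j,a),k)=I\{|a-k_j|\ge1\}.$$
We also include a *null plant*, which is stable under every controller. We take $\mathcal Y_0=\mathcal Y=\mathbb Q^d$.

**Theorem 3** *For this problem, all $T\ge1$ and all $\varepsilon\in(0,1/8]$,*
$$N(T,\varepsilon,1/2)\ge\frac{dT}{32\varepsilon}.$$

**Proof:** See Appendix.

Intervals shatter no three points, so the pseudo-dimension is at most $2d$. No gain stabilizes both $(j,0)$ and $(j,2)$, so one round contains the problem of agnostically learning $d$ binary labels. For $\varepsilon,\delta<1/64$, this needs at least $d/(320\varepsilon^2)$ samples [21, Theorem 5.2]. In that range, Theorems 2 and 3 therefore give
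$$N(T,\varepsilon,\delta)\asymp\frac d{\varepsilon^2}+\frac{dT}{\varepsilon},$$
up to factors logarithmic in $1/\varepsilon$ and $T/\delta$.

Suppose instead that we compete only with a finite list of $m$ controllers, as in the Monte Carlo algorithm of [1]. The exponential mechanism [10] gives $N_{\rm priv}(\varepsilon,\beta)\le C\varepsilon^{-2}\log(m/\beta)$, so $\varepsilon_*=0$. This restriction is usually made for computational reasons. It also reduces the growth of the sample size from $T$ to about $\sqrt T$ or less.

## 4 Conclusions

For bounded costs on countable sets, and up to an arbitrarily small change of tolerance, a sample can be reused at sublinear cost exactly when the problem can be solved privately. Finite VC-dimension does not suffice for this. It does reduce the average cost of a further design to about $d/\varepsilon$ samples.

The lower bounds concern worst-case designers, who may know $P$ and choose arbitrary models. The proof of Theorem 3 also uses parameters of very high precision. Restricted designers may be cheaper to serve. We have not optimized the exponents in Theorem 1, and we make no claim at $\varepsilon=\varepsilon_*$.

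## Appendix

We begin with three lemmas.

**Lemma 1** *Let $n\ge N(T,\varepsilon,1/2)$, and let $\pi$ be a distribution on a finite set of indices. Consider a designer who chooses, in round $t$, a list of plants $(x_{t,i})_i$. There is a* restricted solver *that holds a secret tuple $J$ of $n$ independent indices from $\pi$, sees only $(x_{t,i})_{i\in J}$, and has the following property. Against every such designer, with probability at least $1/2$, each $Y_t$ is $\varepsilon$-optimal for the law of $x_{t,I}$, where $I\sim\pi$.*

**Proof:** Let $\mathbb T=\mathbb R/\mathbb Z$. Choose an injection $e:\mathcal X\to\mathbb T$ and a measurable left inverse $D$. Draw independent uniform keys $\kappa_{i,t}\in\mathbb T$. Given the keys, let $P$ be the law of $(I,\kappa_{I,1},\dots,\kappa_{I,T})$. Present the list of round $t$ as the model
$$\phi_t(i,k_1,\dots,k_T)=D(c_{t,i}-k_t),\qquad c_{t,i}=e(x_{t,i})+\kappa_{i,t}.$$
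Then $P\circ\phi_t^{-1}$ is the law of $x_{t,I}$. The solver of Definition 1 succeeds with probability at least $1/2$ for every choice of keys, and hence on average.

Let $J$ be the indices in its sample. For $i\notin J$, each key is unseen and used once. The corresponding $c_{t,i}$ are therefore independent and uniform, given the solver's earlier view and all lists so far. The restricted solver can thus simulate the original one. It generates the keys for $i\in J$ itself, and draws the other $c_{t,i}$ uniformly. ∎

Write $A(y|z)$ for the probability that a rule returns $y$ on input $z\in\mathcal X^p$. Given $Q$, let $Z\sim Q^p$ and put
$$A_i(y|z)=\mathbb E\,A(y|z_1,\dots,z_i,Z_{i+1},\dots,Z_p),\qquad 0\le i\le p.$$
Thus $A_p=A$, and $A_0(y)$ is the law of the output. Say that $(z,y)$ *exposes* $i$ if
$$A_i(y|z)>K\,A_{i-1}(y|z).$$

In the next two lemmas we assume $N(T,\varepsilon,1/2)<T$ and set
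$$p=\lceil72T/\theta^2\rceil,\qquad K=16Tp,\qquad\gamma=\frac1{8T}.$$
A controller is *good* if it is $(\varepsilon+\theta)$-optimal for $Q$.

**Lemma 2** *There is a rule $A$ on $\mathcal X^p$ with the following property. For every $Q$, with probability at least $\gamma$, its output $Y$ on $Z\sim Q^p$ is good and $(Z,Y)$ exposes no index.*

**Proof:** Suppose not. Then each rule $A$ has a distribution $Q(A)$ for which this probability is less than $\gamma$. Take the restricted solver with $n=T-1$ and $\pi$ uniform on $\{1,\dots,p\}$. We construct a designer round by round.

The designer keeps the set $B$ of indices exposed so far. In each round it draws a vector $z\in\mathcal X^p$, overwrites the entries in $B$ by a fixed plant, and submits the result. Let $h$ be the history of these vectors and of the outputs. Let $A^h(y|z)$ be the probability of the output $y$ if $z$ is drawn next, averaged over the conditional law of $J$ and the solver's coins given $h$.

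The designer can compute $A^h$. It takes $Q=Q(A^h)$ and draws $Z\sim Q^p$ afresh. After seeing $Y$, it adds to $B$ the indices exposed with respect to $A^h$ and $Q$. Since $A^h$ ignores the entries in $B$, no index is exposed twice.

We exclude three events.

(a) *In some round, $Y$ is good and no index is exposed.* By the choice of $Q$, this has probability less than $T\gamma=1/8$.

(b) *Some index outside $J$ is exposed.* Fix a round and an index $i$. Condition on $h$, $J$, the solver's coins, and all entries of $Z$ other than $Z_i$. If $i\notin J$, then $Y$ is determined and $Z_i$ still has law $Q$. The conditional mean of $A^h_i(Y|Z)$ is therefore $A^h_{i-1}(Y|Z)$. By Markov's inequality, $i$ is exposed with probability at most $1/K$. So (b) has probability at most $Tp/K=1/16$.

(c) *In some round with $B\subseteq J$,*
$$R_Q(Y)>R_{\hat Q}(Y)+\theta/3\quad\text{or}\quad R_{\hat Q}(Y^*)>R_Q(Y^*)+\theta/3.$$
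Here $\hat Q$ is the empirical law of the submitted list, and $Y^*\in\mathcal Y_0$ is a fixed $\theta/3$-optimal controller for $Q$. Condition on $h$, $J$, the coins, and the entries in $J$. Both controllers are then determined, and the remaining entries are independent with law $Q$. The entries in $J$ contribute at most $T/p\le\theta/6$ to either deviation. By Hoeffding's inequality, (c) has probability at most $2Te^{-p\theta^2/18}\le2Te^{-4T}<1/16$.

Hence, with positive probability, the solver succeeds and none of (a), (b), (c) occurs. Every output is then good, so every round exposes a new member of $J$. But there are $T$ rounds, and $J$ has at most $T-1$ members. This is a contradiction. ∎

**Lemma 3** *Let $m=16Kp^2/\gamma^2$, and let $W$ be a $p\times m$ array of independent plants from $Q$. There are a map $\Psi(W,E)\in\mathcal Y$ and an independent random seed $E$, neither depending on $Q$, with the following property. For every $Q$, with probability at least $\gamma/8$ over $E$, some good $y$ satisfies*
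$$\mathbb P\{\Psi(W,E)=y\mid E\}\ge\gamma/8.$$

**Proof:** Take $A$ from Lemma 2. Let $\hat A(y|W)$ be the average of $A(y|z)$ over the $m^p$ ways of choosing one entry $z_i$ from each row.

Fix $y$ with $A_0(y)>0$. Let $r_i(z_1,\dots,z_i)=A_i(y|z)/A_{i-1}(y|z)$ when this ratio is defined and at most $K$, and let $r_i=0$ otherwise. Then $r_i\le K$ and $\mathbb E[r_i\mid Z_1,\dots,Z_{i-1}]\le1$.

Let $\Lambda$ be the average of $r_1\cdots r_p$ over the same $m^p$ choices. A nonzero product telescopes, so
$$\hat A(y|W)\ge A_0(y)\Lambda,\qquad \nu(y):=A_0(y)\,\mathbb E\Lambda=\mathbb P\{Y=y,\text{ no index is exposed}\}.$$

Put $q_i=\mathbb E[r_{i+1}\cdots r_p\mid Z_1,\dots,Z_i]\in[0,1]$. The conditional mean $\Lambda_i$ of $\Lambda$ given the first $i$ rows is the average of $r_1\cdots r_iq_i$. For a fixed choice in the first $i-1$ rows, the average of $r_iq_i$ over row $i$ has mean $q_{i-1}$ and variance at most $K/m$. Since $\mathbb E\,r_1\cdots r_{i-1}\le1$, it follows that $\mathbb E|\Lambda_i-\Lambda_{i-1}|\le\sqrt{K/m}$. Summing over $i$, and then over $y$ with weights $A_0(y)$, gives
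$$\mathbb E\sum_y\big(\nu(y)-\hat A(y|W)\big)_+\le p\sqrt{K/m}=\gamma/4.$$
By Lemma 2, $\nu$ gives mass at least $\gamma$ to the good controllers. For an independent copy $W'$ of $W$, therefore,
$$\mathbb E\sum_{y\text{ good}}\min\{\hat A(y|W),\hat A(y|W')\}\ge\gamma/2.\tag{1}$$

Let $E=(E_y)$ be independent standard exponential variables, and let $\Psi(W,E)$ minimize $E_y/\hat A(y|W)$. The minimizer exists and is unique almost surely. For probability vectors $a,a'$ with $a_y,a'_y>0$, the probability that both select $y$ is
$$\Big(\sum_w\max\{a_w/a_y,\ a'_w/a'_y\}\Big)^{-1}\ge\Big(\frac1{a_y}+\frac1{a'_y}\Big)^{-1}\ge\frac12\min\{a_y,a'_y\}.$$
Write $\mu_E(y)=\mathbb P\{\Psi(W,E)=y\mid E\}$. By (1),
$$\mathbb E\max_{y\text{ good}}\mu_E(y)\ \ge\ \mathbb E\sum_{y\text{ good}}\mu_E(y)^2\ \ge\ \gamma/4.$$
The maximum is at most $1$, so it is at least $\gamma/8$ with probability at least $\gamma/8$. ∎

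**Proof of Theorem 1:** *Part 1.* Let $r=\lceil CT\log(1/\beta)\rceil$, with $C$ large. Draw $r$ independent seeds, and apply $\Psi$ with each seed to $r$ new arrays. By Lemma 3 and Chernoff's bound, with probability at least $1-\beta/2$ some good controller occurs at least
$$r\gamma/16\ge1+40\log(2/\beta)$$
times among the $r^2$ outputs.

Add independent Laplace noise of scale $20$ to each nonzero count, and keep the controllers whose noisy count exceeds $1+20\log(2/\beta)$. This is the stable histogram, which is $(1/10,\beta)$-private under the replacement of one item [22, Theorem 3.5]. Each plant affects only one item. The good controller above is lost with probability at most $\beta/4$.

Finally, compute empirical risks $\tilde R$ on $v=\lceil C\theta^{-2}\log(r^2/\beta)\rceil$ further plants. Select a kept controller $y$ with probability proportional to $\exp(-v\tilde R(y)/20)$, or a fixed controller if none was kept. This exponential mechanism is $(1/10,0)$-private in the new plants. The two stages read disjoint data, so the whole rule is $(1/10,\beta)$-private.

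By Hoeffding's inequality, except with probability $\beta/8$, all kept controllers have $|\tilde R-R_Q|\le\theta/3$. The selected value of $\tilde R$ exceeds the smallest by more than $\theta/3$ with probability at most $r^2e^{-v\theta/60}\le\beta/8$. Thus the output is $(\varepsilon+2\theta)$-optimal with probability at least $1-\beta$. The number of plants used is
$$r^2pm+v\le CT^9\theta^{-8}\log^2(1/\beta).$$
Replacing $\theta$ by $\theta/2$ proves Part 1.

*Part 2.* We use three published facts.

- If $\eta\le1$ and $n\ge2n_0$, running an $(\eta,\beta)$-private rule on $n_0$ entries drawn with replacement from $n$ entries is $(\eta_1,\ 4e^{\eta_1}\beta n_0/n)$-private, where $\eta_1=6\eta n_0/n$ [7, Lemma 4.14].
- The adaptive composition of $T$ rules, each $(\eta_1,\beta_1)$-private, is $(\eta_1\sqrt{2T\log(1/\beta)}+T\eta_1(e^{\eta_1}-1),\ T\beta_1+\beta)$-private [10, Theorem 3.20].
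- Let $\eta<1/3$, $\beta'<\eta/4$ and $n\ge\eta^{-2}\log(4\eta/\beta')$. Suppose an $(\eta,\beta')$-private rule maps $n$ independent scenarios to a function $g:S\to[0,1]$. Then the sample mean of $g$ differs from $Pg$ by more than $18\eta$ with probability at most $\beta'/\eta$ [4, Theorem 7.2].

Let $\beta=\beta_T$ and $n_0=N_{\rm priv}(\varepsilon,\beta)$, and let $n$ be the stated bound. In each round, draw $n_0$ scenarios with replacement from the sample, apply $\phi_t$, and run the private rule. Except with probability $T\beta$, each $Y_t$ is $\varepsilon$-optimal for the empirical law of $\phi_t$.

By the first two facts, the whole interaction is $(\theta/54,4T\beta)$-private. Let $Y_t^*\in\mathcal Y_0$ be the first $\theta/3$-optimal controller for $P\circ\phi_t^{-1}$. Apply the third fact to the $2T$ functions $f(\phi_t(\cdot),Y_t)$ and $f(\phi_t(\cdot),Y_t^*)$. Except with probability $432T^2\beta/\theta$, all their sample means are accurate to $\theta/3$. Each $Y_t$ is then $(\varepsilon+\theta)$-optimal. The total failure probability is at most $\delta$. ∎

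**Proof of Theorem 2:** Note that $L\ge3$ and $sM_0\le1/6$.

*The stopping rule.* Condition on $\mathcal F_t$, and fix $g^*\in\mathcal F_t$ with $Pg^*\le\inf_{\mathcal F_t}Pg+s$. For a given $m$, let $g$ be the first function with the pattern of $g^*$ on the first $m$ scenarios. If $Pg>Pg^*+2s$, then $\lfloor g/s\rfloor\ne\lfloor g^*/s\rfloor$ on a set of probability greater than $s$. Except with probability $e^{-sm/8}$, the two patterns then differ on at least $sm/2$ of the other $m$ scenarios.

Now swap corresponding scenarios in the two halves independently at random. This preserves the law of the sample and the number of patterns. The probability that the stopping condition holds and some pattern disagrees with that of $g^*$ in this one-sided way is thus at most $2^{sm/4}2^{-sm/2}\le e^{-sm/8}$. Summing $2e^{-sm/8}$ over the successive values of $m$ shows that, except with probability $\delta_t$,
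$$\min_{g\in G_t}Pg\le\inf_{g\in\mathcal F_t}Pg+3s.\tag{2}$$

*Counting runs.* Consider an epoch that begins in round $\tau$. Put $b=b_\tau$, $n=\lceil200b/s^2\rceil$ and $\Gamma=e^bs^2\delta_\tau/3$. Every $G_t$ in the epoch has at most $\Gamma$ members. Condition on the past, on the designer's coins, and on all scenarios reserved for Step 1. Each $G_t$ is then determined by the earlier outputs of the epoch.

An update is specified by a round, a position in $G_t$ and a sign. An output is specified by a position and a grid point. Each has at most $e^b$ possibilities, including a blank. By a *run* we mean the sets $G_t$ of the epoch together with the final values of $u_1,\dots,u_L$, taken at the abort if there is one.

We claim that, for each $j$, the run lies in a set of at most $e^{2bM_j}$ runs that does not depend on sample $j$. For $j=0$, the run is determined by at most $M_0$ outputs and fewer than $M_0$ updates. For $j\ge1$, it can be replayed from samples $0,\dots,j-1$ and the updates at levels $\ell\ge j$. There are at most $\sum_{\ell\ge j}M_\ell<2M_j$ such updates. This proves the claim.

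*Concentration.* Put $x_j=3bM_j/n$. For a fixed run, each of the following one-sided inequalities fails with probability at most $e^{-nx_j}$, where $j$ is the sample involved:
$$\pm(P_j-P)u_\ell\le\sqrt{2x_jPu_\ell^2}+x_j\le\tfrac18Pu_\ell^2+5x_j,\qquad j\in\{\ell-1,\ell\},\tag{3}$$
$$P_0u_\ell^2\ge Pu_\ell^2-\sqrt{2x_0Pu_\ell^4}\ge\tfrac12Pu_\ell^2-(sM_\ell)^2x_0,\tag{4}$$
$$\pm(P_L-P)g\le\sqrt{x_L/2}\le s,\qquad g\in\textstyle\bigcup_tG_t.\tag{5}$$
These are Bernstein's inequality, the lower-tail bound for nonnegative variables, and Hoeffding's inequality. We used $|u_\ell|\le sM_\ell\le1/6$.

For each sample and each run there are at most $4+L+2M_0\Gamma\le3M_0\Gamma$ inequalities. By the claim, (3)–(5) hold for the actual run except with probability $3(L+1)M_0\Gamma e^{-b}\le\delta_\tau$.

*No abort.* Suppose that (3)–(5) hold and that level $\ell$ reaches $M=M_\ell$ updates. Let
$$\Phi(u)=2(P_\ell-P_{\ell-1})u-P_0u^2.$$
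An update increases $\Phi(u_\ell)$ by
$$2s\sigma[P_\ell g-P_{\ell-1}g-P_0(u_\ell g)]-s^2P_0g^2>s^2.$$
So $\Phi(u_\ell)>s^2M$ at the abort. On the other hand, $x_{\ell-1},x_\ell\le6bM/n$ and $(sM)^2x_0\le bM/n$. Hence (3) and (4) give
$$\Phi(u_\ell)\le121\,bM/n<s^2M,$$
which is a contradiction.

*Accuracy.* When Step 3 ends, summing over $\ell$ gives $|\hat Pg-P_Lg|\le Ls$ on $G_t$. By (5), $|\hat Pg-Pg|\le(L+1)s$ on $G_t$. With (2), the excess risk of $g_t$ is at most $(2L+5)s\le\varepsilon$, and the error of $\hat R_t$ is at most $(L+5)s\le\varepsilon$. The total failure probability is at most $2\sum_t\delta_t<\delta$.

*Sample size.* Let $\Delta=d\log(1/\varepsilon)+\log(T/\delta)$. By Sauer's lemma, there are at most $(2em/(sd))^d$ patterns on $2m$ scenarios when $m\ge d$. So for $t\le T$, Step 1 stops with $sm\le C\Delta$, and $b_t\le C\Delta$. In total, Step 1 draws at most $CT\Delta/s$ scenarios.

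An epoch ends only when it has lasted $M_0\ge1/\varepsilon$ rounds or when $b_t$ at least doubles. The values of $b$ over all epochs therefore sum to at most $(2+\varepsilon T)b_T$. Each epoch draws at most $CL^3b/\varepsilon^2$ scenarios, and the bound follows. ∎

**Proof of Theorem 3:** Let $p=8T$. Divide $\{1,\dots,dp\}$ into $d$ consecutive blocks of length $p$. Let $\pi$ give mass $8\varepsilon/(dp)$ to each of these indices, and the remaining mass to an index $0$. Take the restricted solver of Lemma 1 with $n=N(T,\varepsilon,1/2)$, and fix $\tau>0$.

The designer keeps a set $B$ of deleted indices, initially empty. In each round it chooses rationals $0<z_1<\dots<z_{dp}<1$. It assigns the null plant to $0$ and to the members of $B$. Any other index $i$ in block $j$ receives $(j,z_i+1)$ if it lies in the first half of the block, and $(j,z_i-1)$ otherwise. A gain between the $z$-values of the two halves stabilizes the whole block, so the optimal risk is zero.

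We now choose $z$. Given the history, let $\rho_{J,i}(z)$ be the conditional probability, given $J$, that $k_j\le z_i$ if $z$ is played. Here $j$ is the block of $i$. Colour each increasing tuple $z$ by the vector $(\lfloor\rho_{J,i}(z)/\tau\rfloor)_{J,i}$. There are finitely many colours. By Ramsey's theorem there are rationals $w_1<\dots<w_{2dp}$ in $(0,1)$ all of whose increasing $dp$-tuples have the same colour. The designer plays $z_i=w_{2i-1}$.

Suppose that $i$ and $i+1$ lie in block $j$ and that neither belongs to $J\setminus B$. Form $z'$ from $z$ by setting $z'_i=w_{2i+1}=z_{i+1}$ and $z'_{i+1}=w_{2i+2}$. The solver sees the same plants under $z$ and $z'$. Hence, given the history and $J$,
$$\mathbb P\{z_i<k_j\le z_{i+1}\}=\rho_{J,i}(z')-\rho_{J,i}(z)\le\tau.\tag{6}$$

After each round, the designer deletes $i$ and $i+1$ whenever they lie in block $j$ and $z_i<k_j\le z_{i+1}$. By (6), except with probability $Tdp\tau$, every such pair contains a member of $J$ that was not deleted before.

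At most $2T=p/4$ indices are ever deleted from a block, so each half retains at least $p/4$. If block $j$ yields no pair in some round, then $k_j$ is at most the smallest $z$-value of the block or exceeds the largest. All remaining plants in one half are then unstable, which adds at least $2\varepsilon/d$ to the risk. An $\varepsilon$-optimal controller therefore yields a pair in at least $d/2$ blocks.

It follows that, with probability at least $1/2-Tdp\tau$, the tuple $J$ has at least $dT/2$ nonzero entries. The expected number of nonzero entries is $8\varepsilon n$. Markov's inequality gives
$$\frac12-Tdp\tau\le\frac{16\varepsilon n}{dT}.$$
Letting $\tau\to0$ completes the proof. ∎

## References

[1] V. Koltchinskii, C. T. Abdallah, M. Ariola, P. Dorato, and D. Panchenko, "Improved sample complexity estimates for statistical learning control of uncertain systems," *IEEE Trans. Automatic Control*, vol. 45, 2000.

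[2] M. Vidyasagar, "Statistical learning theory and randomized algorithms for control," *IEEE Control Systems Magazine*, vol. 18, no. 6, 1998.

[3] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," in *Proc. STOC*, 2015.

[4] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," in *Proc. STOC*, 2016.

[5] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," in *Proc. FOCS*, 2014.

[6] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," in *Proc. COLT*, 2015.

[7] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan, "Differentially private release and learning of threshold functions," in *Proc. FOCS*, 2015.

[8] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," in *Proc. STOC*, 2019.

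[9] R. Cummings, K. Ligett, K. Nissim, A. Roth, and Z. S. Wu, "Adaptive learning with robust generalization guarantees," in *Proc. COLT*, 2016.

[10] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[11] M. Bun, R. Livni, and S. Moran, "An equivalence between private classification and online prediction," in *Proc. FOCS*, 2020.

[12] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou, "Adaptive data analysis and adversarial robustness on insertion-deletion streams," arXiv:2611.08699, 2026.

[13] K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "The limits of post-selection generalization," arXiv:1806.06100, 2018.

[14] E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer, and E. Tsfadia, "Is randomness necessary for adaptive data analysis?" arXiv:2607.07085, 2026.

[15] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, "Stability is stable: Connections between replicability, privacy, and adaptive generalization," in *Proc. STOC*, 2023.

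[16] B. Ghazi, R. Kumar, and P. Manurangsi, "User-level differentially private learning via correlated sampling," in *Proc. NeurIPS*, 2021.

[17] N. Alon, R. Bassily, and S. Moran, "Limits of private learning with access to public data," in *Proc. NeurIPS*, 2019.

[18] M. Hardt and G. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

[19] A. Blum and M. Hardt, "The Ladder: A reliable leaderboard for machine learning competitions," in *Proc. ICML*, 2015.

[20] J. S. Huh, "Efficient adaptive data analysis over dense data distributions," arXiv:2602.07732, 2026.

[21] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[22] S. Vadhan, "The complexity of differential privacy," in *Tutorials on the Foundations of Cryptography*. Springer, 2017.
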